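# Sparse Info-Greedy Sensing and the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements Info-Greedy Sensing needs to extract as much information from a Gaussian signal as the best $m$ measurements do. For unit measurement vectors in $\mathbb R^n$ with at most $k_0$ non-zero entries, the worst-case overhead factor is the iterated logarithm $\ln^*(n/k_0)$, up to an additive constant. For an arbitrary set of admissible vectors, $m(\ln^* m+18)$ measurements always suffice and $m(\ln^* m-4)$ may not. The same term governs the time at which the algorithm stops on a low-rank signal. The method also replaces the $d\log\log d$ term in the iteration bound of the Frank–Wolfe algorithm for D-optimal design by $d\ln^* d$.

## I. Introduction

Sensing hardware can rarely form every linear combination of a signal. A sensor network, for instance, may be able to poll only a few nodes at a time. Planning the best set of measurements is then a combinatorial problem, and a common substitute is to take the single most informative measurement at each step. Since measurements are the resource being spent, it is natural to ask how many extra ones this short-sighted rule costs.

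Information criteria for designing compressive measurements appear in [2], [3]. Braun, Pokutta and Xie [1] formalized the sequential rule as *Info-Greedy Sensing*. For Gaussian signals and unconstrained directions, they counted the measurements needed for a given accuracy. They also introduced a version with sparse measurement vectors, which they evaluated numerically. Mismatched priors are studied in [4], and [5] gives conditions under which the greedy rule is optimal, together with examples where it is not.

The standard guarantee comes from submodularity [6], [7]: $t$ greedy measurements collect a fraction $1-e^{-t/m}$ of the information in the best $m$. This fraction never reaches one. Submodularity alone cannot do better, since greedy set cover may use arbitrarily many sets when a fixed number suffice [8].

More is known about determinants. Greedy selection of $d$ vectors loses a factor of at most $d!$ in volume [9]. The work closest to ours is that of Di Summa, Eisenbrand, Faenza and Moldenhauer [10]. They showed that after an ellipsoidal rounding step the loss is $O(\log d)^{d/2}$, and that this is tight. For D-optimal design in dimension $d$, the best bounds we know for the greedy and Frank–Wolfe methods contain a term of order $d\log\log d$ [11]–[14]. We are not aware of a lower bound that is superlinear in $d$.

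In this work we ask when Info-Greedy Sensing fully catches up with the optimal design. In particular, (1) we prove that it does so within $m(\ln^*m+18)$ measurements, for every covariance, noise level and measurement set; (2) we construct signals on which sparse Info-Greedy Sensing needs more than $m(\ln^*m-4)$; and (3) we derive corresponding bounds for the stopping rule of [1] and for the Frank–Wolfe algorithm. The upper bound rests on the fact that each round of about $m$ measurements replaces the remaining deficit per measurement by its logarithm. The lower bound shows that a round can be made to achieve no more than this, many times in a row.

Section II fixes the model. Section III gives the upper bounds, and Section IV shows that they are tight for sparse measurements. Section V treats D-optimal design, Section VI contains examples, and Section VII concludes. Proofs are in the Appendix.

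We write $\|\Sigma\|$ for the spectral norm, $\|a\|_0$ for the number of non-zero entries, $e_i$ for the $i$th unit vector, and $\chi_k^2$ for the chi-squared quantile function. Let $[n]=\{1,\dots,n\}$ and $\ln_+u=\max\{0,\ln u\}$. The tower sequence is $\tau_0=1$, $\tau_{j+1}=e^{\tau_j}$, and $\ln^*u=\min\{j\ge0: u\le\tau_j\}$. Information is measured in nats.

## II. Formulation

A signal $x\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^n$ is observed through
$$y_t=a_t^\top x+w_t,\qquad t=1,2,\dots,$$
where the $w_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $x$, and $\sigma>0$. The vectors $a_t$ come from a non-empty compact set $\mathcal A\subset\mathbb R^n$ and, as in [1], may be repeated. Our main example is
$$\mathcal S_{k_0}=\{a:\|a\|_2=1,\ \|a\|_0\le k_0\},\qquad 1\le k_0\le n .$$

The posterior after $t$ measurements is Gaussian. Its covariance $\Sigma_t$ depends only on the vectors used, and measurement $t$ adds $\frac12\ln(1+a_t^\top\Sigma_{t-1}a_t/\sigma^2)$ nats. Maximizing this over sparse vectors is a hard problem, so we allow an inexact step.

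> **Algorithm 1.** Info-Greedy Sensing over $\mathcal A$
>
> **Require:** covariance $\Sigma_0=\Sigma$, noise level $\sigma$, quality $\gamma\in(0,1]$
>
> For $t=1,2,\dots$:
> 1. Choose $a_t\in\mathcal A$ with $a_t^\top\Sigma_{t-1}a_t\ge\gamma\max_{a\in\mathcal A}a^\top\Sigma_{t-1}a$.
> 2. Observe $y_t$ and update the posterior mean.
> 3. Set $\Sigma_t=\Sigma_{t-1}-\Sigma_{t-1}a_ta_t^\top\Sigma_{t-1}/(\sigma^2+a_t^\top\Sigma_{t-1}a_t)$.

A run with $\gamma=1$ is called *exact*. All results hold for every way of breaking ties.

Let $I_t$ be the total information added by the first $t$ steps, and let
$$I_m^*=\max_B\ \tfrac12\ln\det(I+B\Sigma B^\top/\sigma^2),$$
where $B$ ranges over matrices with $m$ rows from $\mathcal A$. No adaptive policy with $m$ measurements exceeds $I_m^*$, because its information is an average of such log-determinants.

**Definition II.1 (Catch-up time).** The catch-up time of a run is $T_m=\min\{t:I_t\ge I_m^*\}$. Its *overhead* is $T_m/m$.

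To state the bounds uniformly, put $r(m)=\min\{m,n/k_0\}$ if $\mathcal A=\mathcal S_{k_0}$, and $r(m)=m$ for any other $\mathcal A$.

## III. General Measurement Sets

We begin by comparing the two designs at equal budgets. The loss per measurement is at most logarithmic in the information of the best single measurement.

**Lemma III.1 (Loss in one round).** Every run of Algorithm 1 satisfies
$$I_m^*-I_m\le\frac m2\ln\frac{\min\{2r(m),\,1+2I_1^*\}}{\gamma}.$$

This is a noisy counterpart of the volume estimate in [10]. It needs no rounding step, so it can be applied again to each posterior. Analyzing a greedy sequence block by block is also familiar from reduced basis methods [15].

Iterating the lemma brings the deficit down to $O(m)$ nats. A rate-distortion argument then closes it completely.

**Theorem III.2 (Upper bound on the catch-up time).** For all $\Sigma$, $\sigma$, $\mathcal A$ and $m$, every run of Algorithm 1 satisfies
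$$T_m\le m\Big(\ln^*r(m)+9+\frac9\gamma\Big).$$
In particular, exact runs satisfy $T_m\le m(\ln^*r(m)+18)$.

The algorithm of [1] stops when the next measurement would add at most $\delta$ nats. For low-rank signals, the time this takes can be bounded without reference to the eigenvalues of $\Sigma$.

**Theorem III.3 (Stopping time for a low-rank signal).** Let $\Sigma$ have rank at most $k$, and let $\eta>0$. Every exact run has $\max_{a\in\mathcal A}a^\top\Sigma_ta\le\eta\sigma^2$ for some
$$t\le k\Big(\ln^*r(k)+21+\frac8\eta\Big).$$
In particular, the stopping rule is met within $k(\ln^*r(k)+21+4/\delta)$ measurements.

**Remark III.4.**

1. Inexact steps add $O(1/\gamma)$ to the overhead. They do not multiply the iterated logarithm.
2. The noise-folding model $y_t=a_t^\top(x+w_t)$, with independent $w_t\sim\mathcal N(0,\Sigma_w)$, $\Sigma_w\succ0$ and unit vectors $a_t$, is covered with $r(m)=m$. Replace each $a$ by $a/(a^\top\Sigma_wa)^{1/2}$ and set $\sigma=1$.
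3. A term of order $k/\delta$ is necessary. If $\Sigma$ is a large multiple of the $k\times k$ identity and $k_0=1$, each coordinate is measured about $1/(e^{2\delta}-1)$ times.

## IV. Sparse Measurement Vectors

We now show that the iterated logarithm is necessary, with leading constant one, at every sparsity level.

**Theorem IV.1 (Lower bound for sparse Info-Greedy Sensing).** Let $\mathcal A=\mathcal S_{k_0}$ and $\sigma>0$.

1. For every $n\ge k_0$ there are $\Sigma$ and $m$ such that every exact run has $T_m>m(\ln^*(n/k_0)-3)$.
2. For every $m\ge2$ and $n\ge k_0m\ln^*m$, there is a $\Sigma$ of rank at most $m$ such that every exact run has $T_m>m(\ln^*m-4)$. Moreover, each of the first $m(\ln^*m-4)$ measurements adds more than $\frac12\ln3$ nats.

The signal hides a good design behind layers of decoy measurements. Each layer forms a basis of the signal subspace, and Info-Greedy Sensing exhausts one layer before touching the next. A single layer, made of a Hadamard matrix and a geometric scaling, resembles the tight example of [10]. The new ingredient is a way to nest the layers so that each one hides all the later ones.

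Theorems III.2 and IV.1 together answer our question.

**Corollary IV.2 (Overhead of sparse Info-Greedy Sensing).** For all $1\le k_0\le n$, exact runs over $\mathcal S_{k_0}$ satisfy
$$\ln^*\frac n{k_0}-3\ \le\ \sup_{\Sigma,\,m}\frac{T_m}m\ \le\ \ln^*\frac n{k_0}+18 .$$

We also obtain a recovery guarantee of the kind proved in [1] for unconstrained directions.

**Corollary IV.3 (Recovery with sparse measurements).** Let $\Sigma$ have rank at most $k$. In an exact run over $\mathcal S_{k_0}$, the posterior mean $\widehat x$ satisfies $\|x-\widehat x\|_2\le\varepsilon$ with probability at least $p$ after at most
$$k\Big(\ln^*r(k)+21+\frac{8n\sigma^2\chi_k^2(p)}{k_0\varepsilon^2}\Big)$$
measurements.

**Remark IV.4.**

1. By Theorem IV.1(2), the term $k\ln^*k$ in Theorem III.3 is tight for every fixed $\delta\le\frac12$.
2. The overhead is not caused by ignorance of $m$. Concatenating optimal designs of sizes $1,2,4,\dots$ reaches $I_m^*$ within $4m$ measurements, for all $m$ at once.
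3. After rescaling $\Sigma$, the proof of Theorem IV.1 also applies to $k_0$-sparse vectors with entries in $[-1,1]$, as in the integer program of [1], and to those with entries in $\{0,1\}$.

## V. D-Optimal Design

Let $f_1,\dots,f_N$ span $\mathbb R^d$, where $d\ge2$. A *design* is a convex combination $M$ of the matrices $f_if_i^\top$, and a D-optimal design maximizes $\ln\det M$. This problem is dual to finding the smallest centered ellipsoid that contains the $f_i$ [13].

Put $\omega(M)=\max_if_i^\top M^{-1}f_i$. Then $\omega(M)\ge d$, with equality exactly at the optimum. The Frank–Wolfe algorithm picks a maximizing $f_i$ and moves to the design of largest determinant on the segment from $M$ to $f_if_i^\top$. With the initialization of [12], it is known to reach $\omega(M)\le(1+\eta)d$ in $O(d\log\log d+d/\eta)$ iterations [13].

**Theorem V.1 (Iteration bound for Frank–Wolfe).** Let $0<\eta\le1$. From any non-singular starting design, the Frank–Wolfe algorithm reaches a design with $\omega(M)\le(1+\eta)d$ within $d\ln^*d+O(d/\eta)$ iterations. The implied constant is absolute.

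We do not claim that this bound is tight. The construction of Section IV is specific to Algorithm 1.

## VI. Examples

### A. One layer of decoys

Let $z\sim\mathcal N(0,I_2)$, $\sigma=1$, $k_0=1$, and
$$x=(5z_1,\ 3z_2,\ 4z_1+2z_2,\ 4z_1-2z_2).$$
The variances are $25,9,20,20$, so Info-Greedy Sensing measures the first entry. They then become $\frac{25}{26},9,\frac{60}{13},\frac{60}{13}$, so it measures the second. These two measurements give $\frac12\ln260$ nats, while the last two entries give $\frac12\ln297$. A third greedy measurement brings the total to $\frac12\ln524$, so $T_2=3$.

### B. Several layers

With one, two and three layers, the construction in Appendix B has rank $8$, $2^{22}$ and $2^{41+2^{20}}$. Growth of this kind is forced by Theorem III.2. Indeed, $\ln^*m\le4$ for all $m\le10^{1000000}$, so the overhead of an exact run is at most $22$ at any realistic budget. We have not optimized the additive constants.

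## VII. Conclusion

For Gaussian signals, Info-Greedy Sensing always catches up with the best $m$ admissible measurements, after a time bounded in terms of $m$ alone. Its overhead is bounded for dense measurement vectors and grows as $\ln^*(n/k_0)$ for sparse ones. The best additive constant remains open, as does the question of whether the Frank–Wolfe algorithm also needs the iterated logarithm.

## Appendix A. General Estimates

By rescaling $x$, we take $\sigma=1$ throughout the appendices. All quantities depend only on the sequence $a_1,a_2,\dots$, which we regard as fixed. Put
$$v_t=\max_{a\in\mathcal A}a^\top\Sigma_{t-1}a,\qquad g_t=\ln(1+v_t),\qquad G_t=2I_t,\qquad c=\ln(1/\gamma).$$
The sequences $v_t$ and $g_t$ are non-increasing, and
$$G_t-G_{t-1}\ge\ln(1+\gamma v_t)\ge g_t-c. \tag{1}$$

Let $F_m(\Sigma)=\max_B\ln\det(I+B\Sigma B^\top)$, over matrices with $m$ rows from $\mathcal A$. This is non-decreasing in $m$, and $F_m(\Sigma_0)=2I_m^*$. Additional measurements cannot reduce information, so the chain rule gives
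$$F_m(\Sigma_0)\le G_t+F_m(\Sigma_t). \tag{2}$$

**Lemma A.1 (Tail sums).** Let $K\succeq0$ be an $m\times m$ matrix with eigenvalues $\kappa_1\ge\dots\ge\kappa_m$, and let $s_i=\frac1m\sum_{j\ge i}\kappa_j$.

1. If $0\preceq K'\preceq K$ and $K-K'$ has rank less than $i$, then some diagonal entry of $K'$ is at least $s_i$.
2. We have
$$\sum_{i=1}^m\ln\frac{1+\kappa_i}{1+s_i}\le m\ln\min\{m,\ 1+\ln(1+s_1)\}.$$

*Proof.* By Weyl's inequality, the $j$th eigenvalue of $K'$ is at least $\kappa_{j+i-1}$ for $j\le m-i+1$. Hence $\operatorname{tr}K'\ge ms_i$, which gives the first claim.

For the second, $\kappa_i\le ms_i$ shows that each summand is at most $\ln m$. Also, with $s_{m+1}=0$,
$$\frac{1+\kappa_i}{1+s_i}\le1+m\,\frac{s_i-s_{i+1}}{1+s_i}\le1+m\ln\frac{1+s_i}{1+s_{i+1}}.$$
The average of the right-hand side over $i$ telescopes to $1+\ln(1+s_1)$. Concavity of the logarithm finishes the proof. ∎

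**Lemma A.2 (Small steps).** In any run, at most $4(e-1)m/\gamma$ indices $t$ satisfy both $G_t<F_m(\Sigma_0)$ and $G_t-G_{t-1}<1$.

*Proof.* Write $F=F_m(\Sigma_0)$, and assume $F>0$. Let $B$ attain $F$, and let $\kappa_1\ge\kappa_2\ge\cdots$ be the positive eigenvalues of $B\Sigma_0B^\top$. For $\theta>0$ set $\rho(\theta)=\sum_i\ln_+(\kappa_i/\theta)$. Define the positive decreasing function $\psi$ on $[0,\infty)$ by
$$\psi(\rho(\theta))=\sum_i\min\{\kappa_i,\theta\}.$$

By reverse water-filling [16, Theorem 10.3.3], an observation carrying at most $u/2$ nats about the Gaussian vector $Bx$ leaves a mean squared error of at least $\psi(u)$. Therefore
$$mv_t\ge\operatorname{tr}(B\Sigma_{t-1}B^\top)\ge\psi(G_{t-1}).$$
If $G_t-G_{t-1}<1$, then (1) gives $\gamma v_t\le(e-1)(G_t-G_{t-1})$. Consequently
$$\int_{G_{t-1}}^{G_t}\frac{du}{\psi(u)}\ge\frac{G_t-G_{t-1}}{\psi(G_{t-1})}\ge\frac{\gamma}{(e-1)m}.$$
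It now suffices to prove $\int_0^Fdu/\psi(u)\le4$.

Let $N(\theta)$ be the number of $\kappa_i$ above $\theta$, and let $u_0=\rho(1/2)$. Under the substitution $u=\rho(\theta)$ we have $|du|=N(\theta)\,d\theta/\theta$ and $\psi(u)\ge N(\theta)\theta$. So the integral over $[0,u_0]$ is at most $\int_{1/2}^\infty\theta^{-2}d\theta=2$.

If $F>u_0$, the remaining interval has length
$$F-u_0=\sum_i\big[\ln(1+\kappa_i)-\ln_+(2\kappa_i)\big]\le\sum_i\ln\big(1+\min\{\kappa_i,\tfrac12\}\big)\le\psi(u_0).$$
On that interval $\psi'=-\theta\ge-\frac12$, so $\psi\ge\psi(u_0)/2$ there. Its contribution is therefore also at most $2$. ∎

## Appendix B. Construction of the Decoy Layers

An *instance* of depth $J$, dimension $d$ and height $V$ consists of $Jd$ *decoys* and $d$ *targets* in $\mathbb R^d$, all of squared norm at most $V$. Take the signal $z\sim\mathcal N(0,I_d)$ and use these vectors as the measurement set. By the variance of a vector $f$ we mean the current posterior variance of $f^\top z$. We require two properties.

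- **(a)** Every exact run spends its first $Jd$ steps measuring each decoy once, and each decoy has variance greater than $2$ when it is chosen.
- **(b)** If $P$ is the posterior covariance after these steps, and $B$ has the targets as rows, then $BPB^\top=2I_d$.

Measuring a vector changes its variance from $v$ to $v/(1+v)$. Hence a vector that has been measured has variance below $1$ from then on.

**Lemma B.1 (Copies).** The orthogonal direct sum of $q$ copies of an instance is an instance of dimension $qd$, with the same depth and height.

*Proof.* The posterior covariance stays block diagonal, so the choices made within one copy form an exact run for that copy. A copy with an unmeasured decoy offers a variance above $2$. A copy whose decoys have all been measured offers at most $2$. So the run finishes all the decoys first, which gives (a), and (b) holds block by block. ∎

**Lemma B.2 (Adding a layer).** Let $V\ge2$ be a power of two, and let $q=4V$. An instance of depth $J$, dimension $d$ and height $V$ yields one of depth $J+1$, dimension $qd$ and height $4^qV$.

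*Proof.* Let $H$ be a $q\times q$ orthogonal matrix with entries $\pm q^{-1/2}$, which exists because $q$ is a power of two. Take $q$ copies of the instance and apply the orthogonal map $H\otimes I_d$. The result is an instance of depth $J$. Each of its vectors has the form $\xi=He_j\otimes f$ with $\|f\|_2^2\le V$. Its blocks $\xi_1,\dots,\xi_q\in\mathbb R^d$ therefore satisfy
$$\|\xi_l\|_2^2\le V/q=\tfrac14 .$$

Put $h_l=4^lV$ for $l\in[q]$. Replace each decoy and target $\xi$ by
$$\tilde\xi=\big(\sqrt{1+h_1}\,\xi_1,\ \dots,\ \sqrt{1+h_q}\,\xi_q\big).$$
Add the $qd$ new decoys $\sqrt{h_l}\,e_l\otimes e_i$, for $l\in[q]$ and $i\in[d]$, and call $l$ the level of such a decoy.

We claim that an exact run first measures the new decoys, in order of decreasing level. Suppose that it has done so up to now, and that $l$ is the highest level with an unmeasured decoy. That decoy has variance $h_l>2$. Measured decoys and decoys of lower level have smaller variance. Each block $j>l$ has posterior covariance $I_d/(1+h_j)$, and the other blocks have covariance at most $I_d$. So each $\tilde\xi$ has variance at most
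$$\sum_{j>l}\|\xi_j\|_2^2+\sum_{j\le l}(1+h_j)\|\xi_j\|_2^2\ \le\ V+\frac14\sum_{j\le l}h_j\ \le\ \frac{h_l}4+\frac{h_l}3\ <\ h_l .$$
The next choice is thus an unmeasured decoy of level $l$, which proves the claim. Applied at the first step, the same estimate shows that all squared norms are at most $h_q=4^qV$.

After these $qd$ steps, the vector $z'$ with blocks $\sqrt{1+h_l}\,z_l$ has identity posterior covariance, and $\tilde\xi^\top z=\xi^\top z'$. The new decoys now have variance below $1$, so they are not chosen while an old decoy remains unmeasured. The next $Jqd$ steps therefore form an exact run of the depth-$J$ instance. This gives (a) and (b). ∎

Start from the depth-$0$ instance with $d_0=1$, $V_0=2$ and the single target $\sqrt2$. Lemma B.2 gives instances of every depth, with
$$d_{J+1}=4V_Jd_J,\qquad V_{J+1}=256^{V_J}V_J .$$

Since $8V^2\le256^VV$, induction gives $(J+1)d_J\le V_J$. Also $7V_0\le\tau_2$, and $7V_{J+1}\le7e^{6V_J}\le e^{7V_J}$. Hence
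$$(J+1)d_J\le\tau_{J+2}. \tag{3}$$

Finally, in any instance $G_{Jd}=-\ln\det P$. By (b),
$$F_d(I_d)>\ln\det(BB^\top)=d\ln2+G_{Jd}. \tag{4}$$

## Appendix C. Proofs

*Proof of Lemma III.1.* Let $B$ attain $F_m(\Sigma_0)$, and apply Lemma A.1 to $K=B\Sigma_0B^\top$. The matrix $\Sigma_0-\Sigma_{i-1}$ is positive semidefinite of rank less than $i$, and the rows of $B$ lie in $\mathcal A$. So the first part of that lemma gives $v_i\ge s_i$. By (1) and the second part,
$$F_m(\Sigma_0)-G_m\le mc+m\ln\min\{m,1+g_1\},$$
where $g_1=2I_1^*$.

It remains to prove the bound $mc+m\ln(2n/k_0)$ when $\mathcal A=\mathcal S_{k_0}$. Keep the $k_0$ entries of largest magnitude in a leading unit eigenvector of $\Sigma_{t-1}$, and normalize. The result has squared inner product at least $k_0/n$ with that eigenvector, so
$$v_t\ge(k_0/n)\|\Sigma_{t-1}\|. \tag{5}$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_0$, padded with zeros. Weyl's inequality gives $\|\Sigma_{i-1}\|\ge\lambda_i$. Hence
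$$G_m\ge\sum_{i\le m}\ln(1+\lambda_i)-m\ln(n/k_0)-mc .$$

On the other hand, $\det(I+K)$ is the sum of the $2^m$ principal minors of $K$. The minor on a set $S$ of rows is at most $\lambda_1\cdots\lambda_{|S|}\det(B_SB_S^\top)$, and $\det(B_SB_S^\top)\le1$ by Hadamard's inequality. Thus $\det(I+K)\le2^m\prod_{i\le m}(1+\lambda_i)$, and the bound follows. ∎

The steps after time $t$ form a run for the covariance $\Sigma_t$. So Lemma III.1 gives, for every $t\ge0$,
$$F_m(\Sigma_t)\le G_{t+m}-G_t+mc+m\ln\min\{2r(m),\,1+g_{t+1}\}. \tag{6}$$

*Proof of Theorem III.2.* Let $\Delta_t=F_m(\Sigma_0)-G_t$, which is non-increasing, and let $L=\ln^*r(m)$. By (2) and (6),
$$\Delta_{t+m}\le mc+m\ln\min\{2r(m),\,1+g_{t+1}\}. \tag{7}$$
Since $\ln(2r)\le r$, this gives $\Delta_m\le m(\tau_L+c)$.

Suppose that $\Delta_t\le m(D+2c)$ for some $D\ge2$, and put $\ell=\lfloor m/D\rfloor$. We claim that
$$\Delta_{t+\ell+m}\le m\big(\ln(1+D^2)+2c\big). \tag{8}$$
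This is clear if $\Delta_{t+\ell+1}\le0$. Otherwise, (1) and the monotonicity of $g$ give $(\ell+1)(g_{t+\ell+1}-c)\le\Delta_t$. Since $\ell+1>m/D$,
$$1+g_{t+\ell+1}\le1+c+D(D+2c)\le(1+D^2)(1+c).$$
Now (8) follows from (7) at time $t+\ell$, because $\ln(1+c)\le c$.

For $j\ge2$ we have $\tau_j>15$, and so $\ln(1+9\tau_j^2)\le3\ln\tau_j=3\tau_{j-1}$. Starting at time $m$, apply (8) with $D=3\tau_j$ for $j=L,L-1,\dots,2$, doing nothing if $L\le1$. Each application takes at most $m(1+1/(3\tau_j))$ steps. We reach a time $t_0\le m(L+1.03)$ with $\Delta_{t_0}\le m(3e+2c)$.

Consider the steps $t>t_0$ with $\Delta_t>0$. At most $m(3e+2c)$ of them increase $G$ by $1$ or more. By Lemma A.2, at most $4(e-1)m/\gamma$ increase it by less. Using $c\le1/\gamma-1$, we obtain
$$T_m\le m\Big(L+1.03+3e+2c+\frac{4(e-1)}\gamma\Big)+1\le m\Big(L+9+\frac9\gamma\Big).\qquad∎$$

*Proof of Theorem III.3.* Here $c=0$ and $G_t-G_{t-1}=g_t$. Let $L=\ln^*r(k)$ and $X_t=\min\{2r(k),1+g_{t+1}\}$.

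Fix $t\ge0$ and $\ell\ge1$, and let $A$ have rows $a_{t+1},\dots,a_{t+k+\ell}$. Then $G_{t+k+\ell}-G_t=\ln\det(I+A\Sigma_tA^\top)$. Expand this determinant into principal minors of $A\Sigma_tA^\top$. Only those of order at most $k$ can be non-zero. There are at most $(e(1+\ell/k))^k$ of these, and each is at most $e^{F_k(\Sigma_t)}$. Combining this with (6) for $m=k$ gives
$$\ell\,g_{t+k+\ell}\le G_{t+k+\ell}-G_{t+k}\le k\ln\big(e(1+\ell/k)X_t\big). \tag{9}$$

Suppose that $X_t\le\tau_j^3$ for some $j\ge3$, and write $\tau=\tau_{j-1}>15$. Take $\ell=\lfloor k/\tau\rfloor+1$, so that $k/\tau<\ell\le k$. By (9),
$$1+g_{t+k+\ell}\le1+\tau(\ln(2e)+3\tau)\le\tau^3 .$$
Thus $X_{t'}\le\tau_{j-1}^3$ at the time $t'=t+k+\ell-1\le t+k(1+1/\tau)$.

Start from $t=0$ and $j=\max\{L,3\}$, and repeat this down to $j=3$. We reach a time $t\le k(L+1.07)$ with $\ln X_t\le3e$. Now (9) with $\ell=18k$ gives
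$$g_{t+19k}\le(1+\ln19+3e)/18<\ln2 .$$
Hence $v_{t_1+1}\le1$ for some $t_1\le k(L+21)$.

Finally, suppose that $v_{t+1}\le\beta$, where $\beta=2^{-i}$ and $i\ge0$. Let $A$ now consist of the next $\ell=4k/\beta$ vectors. The matrix $A\Sigma_tA^\top$ has rank at most $k$ and trace at most $4k$. Therefore $\ell g_{t+\ell}\le k\ln5$, and
$$g_{t+\ell}\le\tfrac14\beta\ln5\le\beta\ln\tfrac32\le\ln(1+\beta/2).$$
So $4k/\beta$ steps halve the bound on $v$. Summing over those $\beta=2^{-i}$ that exceed $\eta$ gives at most $8k/\eta$ further steps. The statement on the stopping rule is the case $\eta=2\delta$. ∎

*Proof of Theorem IV.1.* We first realize an instance with vectors $f_1,\dots,f_N$ as a sparse sensing problem in any dimension $n\ge k_0N$. Let $x$ consist of $N$ blocks of length $k_0$, followed by zeros. Set every entry of block $l$ equal to $f_l^\top z/\sqrt{k_0}$.

For $a\in\mathcal S_{k_0}$ we then have $a^\top x=f^\top z$, where $f=\sum_l\alpha_lf_l$ and
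$$\sum_l|\alpha_l|\le\|a\|_1/\sqrt{k_0}\le1 .$$
Each $f_l$ is obtained from the normalized indicator vector of its block. The posterior covariance of $z$ is always positive definite, so the variance of $f^\top z$ is strictly convex in $f$. Its maximum over the convex hull of the $\pm f_l$ is therefore attained only at such points. Hence every exact run over $\mathcal S_{k_0}$ is, up to signs, an exact run of the instance.

By (4), an instance of depth $J$ and dimension $d$ thus gives $T_m>Jd$ for all $m\ge d$. By (a), each of the first $Jd$ steps adds more than $\frac12\ln3$ nats. The covariance of $x$ has rank at most $d$.

In both parts we may assume that the claimed lower bound is positive, since otherwise any $\Sigma$ of rank one works.

For part 1, let $J=\ln^*(n/k_0)-3$ and $m=d_J$. By (3), the instance has $(J+1)d_J\le\tau_{J+2}<n/k_0$ vectors. It therefore fits in dimension $n$, and $T_m>Jm$.

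For part 2, let $J=\ln^*m-3$, so that $(J+1)d_J<m$ by (3). Take $\lfloor m/d_J\rfloor$ copies of the depth-$J$ instance. The resulting dimension $d$ satisfies $m-d_J<d\le m$. There are $(J+1)d\le m\ln^*m$ vectors, so the instance fits. Moreover,
$$Jd\ge Jm-Jd_J\ge(J-1)m=m(\ln^*m-4).\qquad∎$$

*Proof of Corollary IV.3.* Apply Theorem III.3 with $\eta=k_0\varepsilon^2/(n\sigma^2\chi_k^2(p))$. In the original units, (5) gives $\|\Sigma_t\|\le\varepsilon^2/\chi_k^2(p)$. The error $x-\widehat x$ is a centered Gaussian vector with covariance $\Sigma_t$, which has rank at most $k$. Its squared norm is therefore at most $\|\Sigma_t\|\chi_k^2(p)$ with probability at least $p$. ∎

*Proof of Theorem V.1.* Let $M_t$ be the iterates, let $M^*$ be optimal, and put $E_t=\ln\det M^*-\ln\det M_t$. This sequence is non-negative and non-increasing. In this proof, set $v_t=\omega(M_{t-1})/d$ and $g_t=\ln(1+v_t)$.

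A step of size $1/d$ multiplies the determinant by $(1-1/d)^{d-1}(1-1/d+v_t)\ge(1+v_t)/(2e)$. The line search does at least as well, so
$$E_{t-1}-E_t\ge g_t-2. \tag{10}$$

Let $B$ have as rows $d$ of the $f_i$, chosen to maximize $|\det B|$. The Cauchy–Binet formula gives $\det M^*\le(\det B)^2/d!$. For $K=BM_t^{-1}B^\top/d$, it follows that $E_t\le d+\ln\det K$.

We have $M_{t+i-1}\preceq M_t+Q$ for some $Q\succeq0$ of rank less than $i$. Applying Lemma A.1 with $K'=B(M_t+Q)^{-1}B^\top/d$ gives $v_{t+i}\ge s_i$. By (10) and the second part of that lemma,
$$E_{t+d}\le3d+d\ln\min\{d,\,1+g_{t+1}\}. \tag{11}$$
In particular, $E_d\le5d\tau_L$, where $L=\ln^*d$.

If $E_t\le dD$, then one of the next $\lfloor d/D\rfloor+1$ iterations decreases $E$ by at most $D^2$. By (10), that iteration has $g\le D^2+2$. By (11), we then have $E\le d(3+\ln(3+D^2))$ within $d(1+1/D)$ iterations after time $t$. For $D=5\tau_j$ with $j\ge2$, the new bound is at most $5d\tau_{j-1}$. Hence $E\le5ed$ after at most $d(L+2)$ iterations.

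The remainder is Khachiyan's argument [11]. If $\omega(M_t)=(1+\zeta)d$, then
$$E_t\le d\ln(1+\zeta),\qquad E_t-E_{t+1}\ge\ln(1+\zeta)-\frac{\zeta}{1+\zeta}\ge\frac{\min\{\zeta,1\}^2}8 .$$
So $O(d)$ further iterations produce an iterate with $\zeta\le1$. From an iterate with $\zeta\le\beta\le1$, one with $\zeta\le\beta/2$ is reached in $O(d/\beta)$ iterations. Summing over those $\beta=2^{-i}$ that exceed $\eta$ gives $O(d/\eta)$. ∎
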